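\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tn}[1]{\left|#1\right|_{\T}}
\newcommand{\eqdef}{\triangleq}

\begin{document}

\title{Kinematic Beam Zooming: Near-Optimal Sample Complexity of mmWave Alignment with a Moving User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many power measurements an $M$-element array needs to align a beam with a Mobile Entity (ME) subject to white noise acceleration of standard deviation $\sigma$. Let $\rho$ be the per-antenna Signal-to-Noise Ratio (SNR) of the dominant path and $T_0=1/\rho+1/(M\rho^2)$. For a fixed pointing accuracy and error probability $\delta$, the answer is $T_0+(T_0/M)\log(1/\delta)+\sigma^2T_0^4$, as long as $\sigma$ is below an explicit threshold. The upper bound is attained by an algorithm, Kinematic Beam Zooming (KBZ), that zooms in on position and velocity together. The lower bound holds at every SNR for arbitrary adaptive beamformers. For small $\delta$ the threshold is sharp up to a constant, since above it every policy needs polynomially many measurements in $1/\delta$. At constant beamformed SNR, the guarantee of Blinn and Bloch for Dynamic Beam Zooming requires order $M\log(M/\delta)$ measurements and $\sigma\lesssim\delta M^{-5/2}$. KBZ requires order $M+\log(1/\delta)+\sigma^2M^4$ measurements and $\sigma\lesssim M^{-1}\log^{-2}(M/\delta)$.
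\end{abstract}

\begin{IEEEkeywords}
Millimeter-wave, beam alignment, beam tracking, multi-armed bandits, sample complexity.
\end{IEEEkeywords}

\section{Introduction}
A millimeter-wave (mmWave) link relies on narrow beams, so a base station must locate a user before it can serve that user. When the user moves, this sensing task becomes a race. Broad beams keep the user in view but return weak measurements, while narrow beams return strong measurements and quickly lose the user. The velocity also grows more uncertain while the search goes on. We ask how many measurements this race costs, and how much motion can be tolerated at a given confidence.

\subsection{Related Works}
Table~\ref{tab:rel} lists the closest results, which fall into four classes.

\begin{table}[h]
\centering
\caption{Guarantees for alignment and search.}\label{tab:rel}
\begin{tabular}{lll}
\hline
\textbf{Reference}&\textbf{Motion}&\textbf{Type of result}\\
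\hline\hline
Posterior matching \cite{chiu}&None&Upper bound, ideal beams and known fading\\
Track-and-Stop \cite{wei}&None&Upper and lower bounds, Gaussian approximation\\
Noisy search \cite{kaspi,zhou}&(Piecewise) constant velocity&Rates and resolution for set queries\\
Active tracking \cite{ronquillo}&Independent increments&Numerical study\\
Dynamic Beam Zooming \cite{dbz}&White noise acceleration&Upper bound while the ME stays in one beam\\
Present work&White noise acceleration&Upper bound, and lower bound over all beams\\
\hline
\end{tabular}
\end{table}

The first class treats a static user. It includes hierarchical posterior matching \cite{chiu}, twenty-questions strategies \cite{sun}, and Multi-Armed Bandit (MAB) algorithms with fixed confidence \cite{wei} or fixed budget \cite{ghosh}.

The second class studies abstract search for a moving target. Kaspi, Shayevitz and Javidi \cite{kaspi} allow an unknown constant velocity, and Zhou and Hero \cite{zhou} analyze non-adaptive search with piecewise constant velocity. Castro and T\'anczos \cite{castro} give limits for adaptive detection of signal components that jump to random locations. In none of these models does the velocity diffuse.

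The third class uses Bayesian filtering. Ronquillo and Javidi \cite{ronquillo} propagate a posterior through a mobility model and evaluate the tracker numerically. Recent works treat tracking through Fisher information recursions \cite{mohajer}, or find phase transitions for a diffusing target watched by a field of sensors \cite{mcculloch}.

Our starting point is the fourth class, which seeks fixed-confidence guarantees under random acceleration. Blinn and Bloch \cite{dbz} introduce Dynamic Beam Zooming (DBZ), which plays a best-arm game at successive levels of a hierarchical codebook. Their main result \cite[Lemmas 3 and 8]{dbz} is a Probably Approximately Correct (PAC) guarantee with a closed-form sample complexity. In that result the factor $\log(1/\delta)$ multiplies the cost of the whole search, and the ME must stay in a fixed beam with probability $1-O(\delta)$ during each game. As noted in \cite{dbz}, the concentration bounds do not explicitly cover drifting means. We know of no earlier converse for this problem.

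\subsection{Contributions and Outline}
Our results, collected in Theorem~\ref{thm}, are the following.
\begin{itemize}
\item We give a PAC algorithm, KBZ, whose analysis accounts for the motion at every sample, with exact array patterns and the exact law of the measurements. It pays for confidence only at the narrowest beam, which divides the coefficient of $\log(1/\delta)$ by order $M$.
\item We show that motion adds $\sigma^2T_0^4$ measurements, and that no adaptive policy reduces this term by more than a polylogarithmic factor. Motion therefore starts to dominate near $\sigma=T_0^{-3/2}$.
\item For small $\delta$, we identify up to a constant the largest $\sigma$ for which the cost of confidence is logarithmic in $1/\delta$.
\end{itemize}
These are scaling laws for a channel with a dominant path. The constants are large and have not been optimized.

Sections~\ref{sec:model} and~\ref{sec:code} describe the model and the codebook. Section~\ref{sec:alg} presents KBZ. Section~\ref{sec:an} contains the analysis and the comparison with DBZ, with two longer proofs deferred to the appendix.

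\section{System Model}\label{sec:model}
\subsection{Measurement Model}
We describe a direction by its spatial frequency $x\in\T=\mathbb{R}/\Z$, and write $\tn{x}$ for the distance from $x$ to the nearest integer. The response $\mathbf a(x)$ of the uniform linear array has entries $\exp(2\pi\mathrm{j}(i-\frac{M-1}{2})x)$, $0\le i<M$. At time $n\ge1$, the base station applies a unit-norm beamformer $\mathbf f(n)$ and observes the received power
\begin{equation}
y(n)=\Big|\sum_{k\ge1}\alpha_k(n)\mathbf a^H(x_k(n))\mathbf f(n)+z(n)\Big|^2,
\end{equation}
where the $z(n)\sim\mathcal{CN}(0,1)$ are independent. Let $P_s$ be the law of $|\sqrt s+z|^2$, which has mean $1+s$. We call $s$ the signal power.

\subsection{Channel and Kinematic Models}
The direction $x(n)=x_1(n)$ of the ME follows the Discrete White Noise Acceleration (DWNA) model
\begin{equation}\label{eq:dwna}
x(n+1)=x(n)+v(n)+\tfrac12u(n),\qquad v(n+1)=v(n)+u(n).
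\end{equation}
Here $v(0)=0$, and $x(0)\sim\mathcal U(\T)$ and the $u(n)\sim\mathcal N(0,\sigma^2)$ are independent. This is the wrapped model of \cite{dbz} with unit sampling period. That work applies it to the angle and idealizes the beams of a level as having equal widths. We apply it to spatial frequency, where the widths are exactly equal.

Fix an integer $\kappa\ge1$ and an accuracy $\epsilon\in(0,1]$, and let $\zeta\eqdef\epsilon/12000$.
\begin{assumption}[Dominant path]\label{asp}
For every $n$,
\[
\sqrt\rho\le|\alpha_1(n)|\le\kappa\sqrt\rho,\qquad \big||\alpha_1(n+1)|-|\alpha_1(n)|\big|\le\zeta\sqrt\rho,\qquad\sum_{k\ge2}|\alpha_k(n)|\le\zeta\sqrt\rho .
\]
\end{assumption}
Subject to these bounds, the gains and secondary directions at time $n$ are unknown, arbitrary functions of the trajectory up to time $n$ and of an independent random source. In particular, all phases may change at every step. The \emph{reference channel} has a single path with $\alpha_1\equiv\sqrt\rho$. We write
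\[
S\eqdef M\rho,\qquad D(s)\eqdef\frac{s^2}{1+s},\qquad D\eqdef D(S),\qquad T_0\eqdef\frac MD=\frac1\rho+\frac1{M\rho^2}.
\]
On the reference channel, the signal power $s(x)=\rho|\mathbf a^H(x)\mathbf f|^2$ of any beam satisfies
\begin{equation}\label{eq:beam}
s(x)\le S,\qquad\int_\T s(x)\,dx=\rho,\qquad\big|\sqrt{s(x)}-\sqrt{s(x')}\big|\le2\sqrt S\,M\tn{x-x'}.
\end{equation}
These follow from the Cauchy--Schwarz inequality, Parseval's identity and $\|\mathbf a'(x)\|^2\le\pi^2M^3/3$.

\subsection{Alignment Problem}
A policy knows $\rho$, $\kappa$ and $\sigma$. It chooses beams adaptively, possibly at random, stops after a finite number $\tau$ of measurements, and returns a direction $\hat x$. It is \emph{$(\epsilon,\delta)$-PAC} if the alignment event
\begin{equation}
\A\eqdef\{\tn{\hat x-x(\tau+1)}\le\epsilon/M\}
\end{equation}
has probability at least $1-\delta$. This implies a best-arm guarantee of the kind used in \cite{dbz}. Indeed, on the reference channel and on $\A$, the beam of any codebook that is best for $\hat x$ has mean reward within $8\epsilon S$ of the optimum, by \eqref{eq:beam}.

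The multipath bound in Assumption~\ref{asp} has the right order in $\epsilon$. By Bernstein's inequality for trigonometric sums and duality, $\mathbf a(x+3\epsilon/M)-\mathbf a(x)$ is a combination of array responses whose coefficients have total modulus at most $3\pi\epsilon$. Secondary paths of total amplitude $3\pi\epsilon\sqrt\rho$ can thus imitate a displacement of $3\epsilon/M$ exactly.

\section{Hierarchical Codebook and Structure}\label{sec:code}
\subsection{Codebook Characteristics}
We broaden beams by deactivating antennas, a standard construction \cite{xiao}. A beam of \emph{aperture} $m$ divides the power equally among $m$ adjacent elements. Its amplitude gain at distance $e$ from its pointing direction is $\sqrt m\,F_m(e)$, where $F_m(e)=|\sin(\pi me)/(m\sin\pi e)|$. All apertures share the same $\lceil M/\zeta\rceil$ equally spaced pointing directions. A requested direction is rounded to the nearest of these, with error at most $\zeta/(2M)$.

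\subsection{Induced Mean Reward Structure}
The function $F_m$ is at most $1$ and is $2m$-Lipschitz. It also satisfies
\begin{equation}\label{eq:F}
F_m(e)\le\frac1{2m\tn e},\qquad\text{and}\qquad F_m(e)\ge\frac{\sin\pi me}{\pi me}\ \text{ for }|e|\le\frac1m .
\end{equation}
To separate two directions at distance $2d$, we place one beam on each side of their midpoint, as in monopulse radar and auxiliary beam pairs \cite{zhu}.

\begin{lemma}\label{lem:pair}
Let $m\ge3$, $0<d\le1/4$ and $d'=\max\{d,1/(2m)\}$. Then $F_m(d'-d)\ge2/\pi$ and $F_m(d'-d)-F_m(d'+d)\ge0.4\min\{md,1\}$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{eq:F}. If $d'=d$, the difference is at least $1/2$, again by \eqref{eq:F}. Otherwise $d<d'=1/(2m)$, and both numerators equal $\cos\pi md$. Since $\pi(d'+d)\le\pi/3$,
\[
\frac{F_m(d'+d)}{F_m(d'-d)}=\frac{\sin\pi(d'-d)}{\sin\pi(d'+d)}\le\frac{\sin\pi d'}{\sin\pi d'+\pi d/2}\le\frac1{1+md}.
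\]
The difference is then at least $\frac2\pi\frac{md}{1+md}\ge0.4md$.
\end{IEEEproof}

\section{Algorithm: Kinematic Beam Zooming}\label{sec:alg}
KBZ guesses a \emph{track} $(\hat x,\hat v)$ and moves its beams along it. It then refines the track in rounds of increasing resolution and confidence, and guesses again as soon as a power test fails. Zooming combined with a power threshold comes from DBZ \cite{dbz}. Early rejection of bad guesses comes from multiple-dwell search \cite{dicarlo} and sequential thresholding \cite{malloy}. Estimation by pairwise tests goes back to Le Cam and Birg\'e \cite{birge}.

\subsection{Baseline Framework}
Let $Q=32\kappa^2$ and $J=180\kappa Q$. The integers $B_1\ge4Q$, $B$ and $M_0\ge4J$ are large constants, chosen in that order as functions of $\kappa$.

A \emph{round} has an aperture $m$, a scale $w$ and a length $N=Bn$. We set $g=w/12000$. If the round starts at time $t$, then \emph{probing offset $o$} at time $t+k$ means pointing the aperture-$m$ beam at $\hat x+k\hat v+o$. A round consists of a tournament, a power test and a second tournament, in that order.
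\begin{itemize}
\item \emph{Tournament.} The candidates are the points of $g\Z\cap[-Jw,Jw]$. Every pair $o<o'$ with $d=(o'-o)/2\ge40g$ plays a duel. A duel consists of $B_1n$ pairs of consecutive probes at the offsets $(o+o')/2\mp d'$, with $d'$ as in Lemma~\ref{lem:pair}. The side that collects more power wins. The tournament returns an undefeated candidate, or $0$ if there is none.
\item \emph{Power test.} All steps between the tournaments probe offset $0$. For each $q\le Q$, these steps are divided into residue classes modulo $q$. The test passes if the average of $y-1$ is at least $m\rho/2$ on every class.
\end{itemize}
We take $B$ so large that each tournament lasts at most $N/(12000J)$ steps and each class has at least $B_1n$ steps. The classes exclude aliased tracks, which meet the ME only once every few steps. If the tournaments return $\hat e_1$ and $\hat e_2$, the track for time $t+N$ is
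\begin{equation}\label{eq:update}
\big(\hat x+N\hat v+\hat e_2,\ \hat v+(\hat e_2-\hat e_1)/N\big).
\end{equation}

\subsection{KBZ Algorithm}
Let $L\eqdef\log(M/(\epsilon\delta))$ and $\bar\rho=\max\{1,\rho\}$. The aperture and the confidence parameter of level $h\ge0$ are
\[
m_0=\min\{M,\max\{M_0,\lceil1/\rho\rceil\}\},\qquad m_h=\min\{M,2^hm_0\},\qquad\lambda_h=\min\{L,2^h\bar\rho\}.
\]
Let $H_1$ be the first level with $m_h=M$ and $\lambda_h=L$, and let $H=H_1+\lceil\log_2(1/\epsilon)\rceil$. For $h\le H$, set
\[
w_h=\frac{\max\{\epsilon,2^{-(h-H_1)_+}\}}{m_h},\qquad n_h=\left\lceil\frac{\lambda_h}{(m_hw_h)^2D(m_h\rho)}\right\rceil,\qquad N_h=Bn_h.
\]
Finally, let
\[
N_\Sigma=\sum_{h=0}^HN_h,\qquad T_1=m_0n_0,\qquad\bar T=T_1+\sigma^2T_1^4+N_\Sigma,\qquad V_t=\frac{\bar T}{T_1^2}\Big(1+\frac t{\bar T}\Big)^{3/4}.
\]
KBZ runs the following \emph{trial} repeatedly.
\begin{enumerate}
\item At the current time $t$, draw $\hat x\sim\mathcal U(\T)$ and $\hat v\sim\mathcal U[-V_t,V_t]$.
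\item Play one round at each level $h=0,\dots,H$, updating the track by \eqref{eq:update}. If $h\le H_1$ and the power test fails, abandon the trial at the end of that round.
\item If the trial was not abandoned, stop and return $\hat x$.
\end{enumerate}
To track the ME afterwards, KBZ repeats the level-$H$ round and ignores the test.

\section{Analysis}\label{sec:an}
From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Define a window length and a motion threshold by
\begin{equation}
\eta(\lambda)\eqdef\left\lceil\frac{\lambda}{\epsilon^2D}\right\rceil,\qquad\sigma^*(\lambda)\eqdef\frac{\epsilon}{M\sqrt{\lambda\,\eta(\lambda)^3}} .
\end{equation}

\begin{theorem}\label{thm}
Let $M\ge M_0$, $\rho>0$, $0<\epsilon\le1$ and $0<\delta\le1/100$. Write $L=\log(M/(\epsilon\delta))$ and $L_\delta=\log(1/\delta)$.
\begin{enumerate}
\item[(a)] If $\sigma\le c\,\sigma^*(L)$, then KBZ is $(\epsilon,\delta)$-PAC on every channel satisfying Assumption~\ref{asp}, and
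\begin{equation}\label{eq:upper}
\E\tau\le C\Big(T_0+\frac{L}{\epsilon^2D}+\sigma^2T_0^4+\log\frac M\epsilon\Big).
\end{equation}
With probability at least $1-\delta$, its track also stays within $\epsilon/M$ of the ME for the next $\eta(L)/\delta$ steps.
\item[(b)] If $\sigma\le\sigma^*(L)$, then every policy with unit-norm beams that is $(\epsilon,\delta)$-PAC on the reference channel has
\begin{equation}\label{eq:lower}
\E\tau\ge c\Big(T_0+\frac{L_\delta}{\epsilon^2D}+\frac{\sigma^2T_0^4}{\log^{12}(2+T_0)}\Big).
\end{equation}
\item[(c)] If $\sigma\ge C\sigma^*(L_\delta)$, then every such policy has $\E\tau\ge c\,\eta(L_\delta)\,\delta^{-1/2}$.
\end{enumerate}
\end{theorem}
When $\delta\le\epsilon/M$ we have $L\le2L_\delta$, so the thresholds in (a) and (c) agree up to a constant. In the range of (a), the bounds \eqref{eq:upper} and \eqref{eq:lower} agree up to a constant if $\epsilon$ is fixed, $\rho\le1/\log M$ and $\sigma\le T_0^{-3/2}$.

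The motion term has a simple interpretation. One measurement clears an area of about $T_0^{-2}$ in the position--velocity plane. By time $T$, the area to be searched has grown to $\sigma\sqrt T$. The search catches up when $T/T_0^2\approx\sigma\sqrt T$.

Sections~\ref{ss:conf}--\ref{ss:cx} prove (a) and assume its hypotheses. They use the following properties of the levels:
\begin{gather}
w_{h+1}\ge w_h/2,\qquad n_{h+1}\le4n_h,\qquad2^H\le e^{2L},\qquad\lambda_h\ge(h+1)/4,\label{eq:lev1}\\
n_h\le2\eta(L),\qquad N_\Sigma\le C\big(\eta(L)+\log(M/\epsilon)\big),\qquad T_1\le C(1+T_0).\label{eq:lev2}
\end{gather}
The first two are immediate. Next, $2^H\le(4/\epsilon)\max\{M,L/\bar\rho\}\le e^{2L}$, so $H+1\le4L$, which completes \eqref{eq:lev1}. As $D\le M\bar\rho$, the same bound gives $H\le C\log(M/\epsilon)+\eta(L)$.

If $m_h<M$, then $m_h\rho\ge2^h\bar\rho$, so $n_h\le2$. Over the levels with $m_h=M$, the quantities rounded in $n_h$ are at most $L/(\epsilon^2D)$, and a geometric series bounds their sum by $CL/(\epsilon^2D)$. Finally, $m_0\le M_0+1+T_0$ and $T_1\le2m_0+\bar\rho T_0\le2m_0+T_0+2$. This proves \eqref{eq:lev2}.

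\subsection{Confidence}\label{ss:conf}
We call a round that starts at time $t$ \emph{good} if three conditions hold.
\begin{itemize}
\item $|v(t+k)-v(t)|\le g/(2N)$ for $0\le k\le N$.
\item In each duel, the average power difference is within $m\rho\cdot mg/4$ of its mean.
\item In the test, each class average is within $m\rho/4$ of its mean.
\end{itemize}
The means are conditional on the track, the trajectory and the channel. Below, the \emph{past} includes the trajectory up to the current time.

\begin{lemma}\label{lem:good}
Given the past, a level-$h$ round is good with probability at least $1-e^{-20\lambda_h}$.
\end{lemma}
\begin{IEEEproof}
As in \cite[Lemma 1]{dbz}, for $y\sim P_s$ and $|\theta|\le1/2$,
\[
\log\E e^{\theta(y-1-s)}=-\theta-\log(1-\theta)+\frac{s\theta^2}{1-\theta}\le(1+2s)\theta^2 .
\]
The beams of a round are fixed at its start. Given the trajectory and the channel, its measurements are therefore independent, with signal powers at most $2\kappa^2m\rho$. Chernoff's bound does not need these powers to be equal. With a union bound over the constantly many averages, it shows that the last two conditions fail with probability at most
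\[
C\exp\big(-cB_1n(mw)^2D(m\rho)\big)\le Ce^{-cB_1\lambda_h}.
\]
Since $\lambda_h\ge1$, this is at most $e^{-20\lambda_h}/2$ for large $B_1$.

By the Gaussian maximal inequality, the first condition fails with probability at most $2\exp(-g^2/(8\sigma^2N^3))$. We have $g\ge\zeta/M$ and $N\le2B\eta(L)$. This probability is thus at most $e^{-20L}/2$ if the constant in $\sigma\le c\,\sigma^*(L)$ is small enough.
\end{IEEEproof}

\subsection{Zooming In and Restarting}
For a round starting at time $t$, let $e_0$ and $b$ be the representatives in $[-\frac12,\frac12)$ of $x(t)-\hat x$ and $v(t)-\hat v$ modulo $1$. Put $e(k)=e_0+bk$. The \emph{mismatch} of the round is $\mathcal E=|e_0|+N|b|$, and the round is \emph{locked} if $\mathcal E\le w/8$.

In a good round, $x(t+k)-\hat x-k\hat v$ is within $g/2$ of $e(k)$ modulo $1$, by \eqref{eq:dwna}. Rounding a beam is equivalent to displacing the ME by at most $g/2$ more. Each probe therefore sees the ME at an offset within $g$ of $e(k)$.

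\begin{lemma}\label{lem:test}
A good, locked round passes the power test. Conversely, a good round with $w=1/m$ that passes the test has $\mathcal E\le Jw$.
\end{lemma}
\begin{IEEEproof}
In a good, locked round, the offset is at most $1/(7m)$. By \eqref{eq:F} and Assumption~\ref{asp}, every signal power in the test exceeds $3m\rho/4$, so the test passes.

For the converse, let $\omega=4\kappa/m$, and call a test step $k$ \emph{near} if $\tn{e(k)}\le\omega$. At any other test step, \eqref{eq:F} bounds the signal power by $(1/6+\zeta)^2m\rho\le m\rho/16$. If less than a fraction $2/Q$ of a class were near, its average signal power would be below $m\rho/16+m\rho/8$, and the test would fail. So every class has at least that fraction of near steps.

Applied to $q=1$, this gives two near steps at some distance $q\le Q$. Hence $\beta\eqdef\tn{qb}\le2\omega$. Consider any class modulo this $q$, with $n'\ge4Q$ steps. Along it, $e(k)$ moves around $\T$ in equal steps of size $\beta$. If $\beta>0$, it visits $[-\omega,\omega]$ at most $\beta n'+2$ times, for at most $2\omega/\beta+1$ steps each time. Since $m\ge4J$ gives $Q\omega\le1/180$,
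\[
\frac{2n'}Q\le(\beta n'+2)\Big(\frac{2\omega}\beta+1\Big)\le4\omega n'+2+\frac{4\omega}\beta\le\frac{n'}Q+\frac{4\omega}\beta .
\]
Thus $\beta n'\le4Q\omega$, which also holds if $\beta=0$. Each class contains a near step, so $\tn{e(k)}\le\omega'\eqdef5Q\omega$ throughout the test.

Because $\omega'<1/4$, the representatives of $e(k)$ in $[-\omega',\omega']$ have consecutive differences exactly $b$. The test has at least $N/2+1$ steps, so $N|b|\le4\omega'$ and $|e_0|\le5\omega'$. Hence $\mathcal E\le9\omega'=J/m$.
\end{IEEEproof}

\begin{lemma}\label{lem:zoom}
If a good round has $\mathcal E\le Jw$, then the following round is locked, whether it is played at the next level or at the same level.
\end{lemma}
\begin{IEEEproof}
Let $o^*$ be the candidate nearest to $e(0)$. During the first tournament, $e(k)$ moves by at most $g$, so every probe sees the ME within $3g$ of $o^*$.

Consider a pair of probes in a duel involving $o^*$, and note that $40g\le d\le Jw\le1/4$. Let $F$ be the value of $F_m$ for the probe on the side of $o^*$, and $F'$ its value for the other probe. Lemma~\ref{lem:pair} and the Lipschitz property give
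\[
F\ge2/\pi-6mg,\qquad F-F'\ge16mg-12mg=4mg .
\]
By Assumption~\ref{asp} and $\zeta\le mg$, the two signal amplitudes satisfy
\[
A\ge\sqrt{m\rho}/2,\qquad A-A'\ge\sqrt{m\rho}\,(4mg-3\zeta)\ge\sqrt{m\rho}\,mg .
\]
Thus $A^2-A'^2\ge m\rho\cdot mg/2$. As the round is good, $o^*$ wins all its duels, and so $|\hat e_1-e(0)|\le81g$. Likewise, $|\hat e_2-e(N)|\le81g$.

After the update \eqref{eq:update}, the position and velocity errors modulo $1$ are at most $82g$ and $163g/N$. By \eqref{eq:lev1}, the next mismatch is at most $82g+4\cdot163g\le w/16$, and the next scale is at least $w/2$.
\end{IEEEproof}

\subsection{Sample Complexity}\label{ss:cx}
The next lemma charges the duration of a trial to its chance of ending the search.

\begin{lemma}\label{lem:trial}
Suppose a trial starts at time $t$ with $|v(t)|\le V_t$. Condition on the past before its random draw, and let $p_{\rm f}$ be the probability that KBZ stops in this trial. Then the expected duration of the trial is at most $Cp_{\rm f}\bar T(1+t/\bar T)^{3/4}$.
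\end{lemma}
\begin{IEEEproof}
By Lemmas~\ref{lem:test} and~\ref{lem:zoom}, a trial that reaches a locked round ends the search if that round and all later ones are good. By Lemma~\ref{lem:good} and \eqref{eq:lev1}, this has conditional probability at least $1-\sum_he^{-5(h+1)}\ge1/2$. So a locked round is reached with probability at most $2p_{\rm f}$, and the expected time spent from then on is at most $2p_{\rm f}N_\Sigma$.

Now suppose round $h\ge1$ is played and none of the rounds $0,\dots,h$ is locked. Round $\min\{h-1,H_1\}$ passed its test, so by the same two lemmas it was not good. This has probability at most $e^{-20\lambda_{h-1}}\le e^{-5h}$. The expected time spent before a locked round is thus at most $N_0\sum_{h\ge0}4^he^{-5h}\le2N_0$.

Finally, $V_t\ge1/T_1\ge w_0/N_0$. The random draw therefore locks round $0$ with probability at least
\[
\frac{w_0}8\cdot\frac{w_0}{32N_0V_t}=\frac{N_0}{256B^2T_1^2V_t}.
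\]
This is at most $2p_{\rm f}$, so $N_0\le Cp_{\rm f}T_1^2V_t$. Adding the two contributions proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(a)]
Fix $a\ge1$. Call a trial \emph{eligible} if it starts at a time $t\in[a\bar T,2a\bar T]$ with $|v(t)|\le V_t$, and let $X$ be the total duration of the eligible trials. KBZ stops at most once. By Lemma~\ref{lem:trial}, at the start of any trial the conditional expectation of the remaining part of $X$ is therefore at most $U\eqdef C\bar Ta^{3/4}$. No trial lasts longer than $U$, so repeated use of Markov's inequality gives $\P(X>3kU)\le2^{-k}$.

If $\tau>2a\bar T$ and $\max_{t\le2a\bar T}|v(t)|\le V_{a\bar T}$, then $X\ge(a-2)\bar T$. Moreover, $\bar T\ge\sigma^2T_1^4$ gives $V_{a\bar T}^2\ge\sigma^2\bar Ta^{3/2}$. With the Gaussian maximal inequality, we obtain
\[
\P(\tau>2a\bar T)\le Ce^{-ca^{1/4}}+2e^{-\sqrt a/4}.
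\]
Integrating over $a$ gives $\E\tau\le C\bar T$, with a constant that does not depend on $M_0$. Then \eqref{eq:upper} follows from \eqref{eq:lev2} and $\sigma\le1$.

We turn to correctness. Each trial lasts at least $n_0$ steps, so the expected number of trials is at most
\[
C\bar T/n_0\le C\big(M+\sigma^2M^4n_0^3+4^H\big)\le Ce^{4L},
\]
where we used $\sigma^2n_0^3\le8/M^2$. In each trial, the probability of playing a round at one of the levels $H_1,\dots,H$ that is not good is at most $4Le^{-20L}$. The probability that this ever happens is at most $Ce^{-15L}$, which is at most $\delta/2$ for large $M_0$.

Outside that event, Lemmas~\ref{lem:test} and~\ref{lem:zoom}, applied from level $H_1$ of the last trial, show that the first tracking round is locked. Since $w_H=\epsilon/M$, the event $\A$ holds. The first $\lceil1/\delta\rceil$ tracking rounds are all good, except with probability $\lceil1/\delta\rceil e^{-20L}\le\delta/2$. They are then all locked by Lemma~\ref{lem:zoom}, and during them the error is at most $w_H/8+g\le\epsilon/M$.
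\end{IEEEproof}

\subsection{Limits on Sample Complexity}
We now work on the reference channel with an arbitrary policy. The density of $P_s$ with respect to the exponential law $P_0$ is
\begin{equation}\label{eq:ell}
\ell_s(y)=e^{-s}\sum_{k\ge0}\frac{(sy)^k}{(k!)^2},\qquad\text{so that}\qquad e^{-s}\le\ell_s(y)\le e^{s(y-1)} .
\end{equation}
Let $\P_0$ be the law under which the trajectory follows \eqref{eq:dwna} and the measurements are independent pure noise. Under $\P_0$, the policy stops and aligns with probability at most $2/M$.

\begin{lemma}\label{lem:div}
For $s,s'\in[0,S]$,
\[
\mathrm{KL}(P_s\|P_{s'})\le\log\big(1+\chi^2(P_s\|P_{s'})\big)\le\frac{CS}{1+S}\big(\sqrt s-\sqrt{s'}\big)^2 .
\]
If $s$ and $s'$ are the powers of one beam in two directions at distance at most $12\epsilon/M$, the right side is at most $C\epsilon^2D$.
\end{lemma}
\begin{IEEEproof}
The first inequality is Jensen's. For $S\ge1$, data processing from the complex Gaussian observation bounds the middle term by $2(\sqrt s-\sqrt{s'})^2$. For $S\le1$, \eqref{eq:ell} gives $\ell_s\ge1/e$ and $|\partial_s\ell_s(y)|\le(1+y)e^{2\sqrt y}$. Hence $\chi^2\le C(s-s')^2\le CS(\sqrt s-\sqrt{s'})^2$. The last claim follows from \eqref{eq:beam}.
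\end{IEEEproof}

The motion term needs a different argument. A policy that runs much longer than $T_0$ illuminates the ME many times, and we must show that these encounters cannot be assembled into a track. The next two lemmas do so at high and low SNR, respectively. In both, $T\ge1$ is an integer, $0<\sigma\sqrt T<1$, and
\[
W\eqdef\big\lceil1/(\sigma\sqrt T)\big\rceil\ge2
\]
is roughly the time the ME takes to circle $\T$ at time $T$. The proofs are in the appendix.

\begin{lemma}\label{lem:high}
Let $p=8\max\{\rho,1/M\}$. If $p^2TW\log^2(2TW)\le c$, then every policy has $\P(\tau<T,\A)\le1/2$.
\end{lemma}

\begin{lemma}\label{lem:low}
Let $r\ge\max\{2\log M,\log T\}$ be an integer. If $S\le1/(2r)$, $r^2\rho\sqrt T\le c$ and $r^3\sqrt T\le c\,\sigma T_0^2$, then every policy has $\P(\tau<T,\A)\le1/2$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(b)]
It suffices to prove the bound for each term separately.

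\emph{Search.} Under $\P_0$, the direction $x(n)$ is uniform and independent of the beam. By Lemma~\ref{lem:div} and \eqref{eq:beam}, the divergence $\mathrm{KL}(\P_0\|\P)$ for the trajectory and the first $T$ measurements is at most $CT\rho S/(1+S)=CT/T_0$. Pinsker's inequality gives $\P(\tau\le T,\A)\le2/M+\sqrt{CT/T_0}$. With $T=\lfloor cT_0\rfloor$, we obtain $\P(\tau\ge T+1)\ge1/2$.

\emph{Confidence.} We use the standard change of measure \cite{kaufmann}. Let $\P'$ generate the measurements from the trajectory $x+3\epsilon/M$, which has the same law as $x$. With $\A$ still defined through $x$, we have $\P(\A)\ge1-\delta$ and $\P'(\A)\le\delta$. The chain rule, Lemma~\ref{lem:div} and data processing give
\[
C\epsilon^2D\,\E\tau\ge(1-2\delta)\log\frac{1-\delta}\delta\ge cL_\delta .
\]

\emph{Motion.} The hypothesis implies $\sigma\le\min\{D,D^{3/2}\}/M$, and in particular $\sigma T_0\le1$. We may assume that the third term of \eqref{eq:lower} exceeds a large multiple of the first, which forces $T_0$ to be large. For a small constant $c_1$, let
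\[
T=\big\lfloor c_1\sigma^2T_0^4/\log^{12}T_0\big\rfloor\ge1,\qquad r=\lceil2\log T_0\rceil .
\]
Then $T\le T_0^2$, $\sigma\sqrt T<1$, and $TW\le2\sqrt T/\sigma\le2\sqrt{c_1}\,T_0^2/\log^6T_0$.

If $S>1/(2r)$, then $pT_0\le64r^2$, and Lemma~\ref{lem:high} applies. If $S\le1/(2r)$, then $M\le T_0$ and $\rho\sigma T_0^2\le S/\sqrt D\le2$, and Lemma~\ref{lem:low} applies. In either case, $\P(\tau\ge T)\ge1/2-\delta$.
\end{IEEEproof}

\subsection{Limits on Motion}
Above the threshold, the ME can slip away just before the policy stops, with a probability that is too large to ignore.

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(c)]
For a small constant $c_1$, let $n=1+\lfloor c_1L_\delta/(\epsilon^2D)\rfloor$, so that $n\ge c_1\eta(L_\delta)/2$. Let $E_j=\{jn\le\tau+1<(j+1)n\}$ and $\delta_j=\P(E_j\setminus\A)$. Then $\sum_j\delta_j\le\delta$. Define the displacements
\[
d_0(t)=\frac{3\epsilon}M,\qquad d_j(t)=\frac{3\epsilon}M\Big(\frac{(t-(j-1)n)_+}n\Big)^2\quad(j\ge1).
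\]
Under $\P'_j$, let $x+d_j$ follow \eqref{eq:dwna} and generate the measurements. On $E_j$ we have $3\epsilon/M\le d_j(\tau+1)\le12\epsilon/M$. Alignment with $x$ is then an error for $x+d_j$, so $\P'_j(E_j\cap\A)\le\delta_j$.

The event $E_j\cap\A$ depends only on the trajectory up to time $(j+1)n-1$ and the measurements up to time $(j+1)n-2$. On these variables, $\P'_j$ shifts the means of at most $2n$ accelerations by $6\epsilon/(Mn^2)$. It also alters the conditional laws of at most $2(n-1)$ measurements. By Lemma~\ref{lem:div},
\[
1+\chi^2(\P\|\P'_j)\le\exp\Big(\frac{72\epsilon^2}{M^2\sigma^2n^3}+C(n-1)\epsilon^2D\Big)\le\delta^{-1/2},
\]
if we first take $c_1$ small and then take the constant in (c) large.

The Cauchy--Schwarz inequality gives $\P(E_j\cap\A)\le(\delta^{-1/2}\delta_j)^{1/2}$. With $k=\lfloor\delta^{-1/2}/4\rfloor\ge2$, summing over $j<k$ yields
\[
\P(\tau+1<kn)\le\delta+(k\delta^{1/2})^{1/2}\le0.51 .
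\]
Therefore $\E\tau\ge kn/5$.
\end{IEEEproof}

\subsection{Comparison with DBZ}
We evaluate the guarantee of \cite{dbz} for a single path. Suppose the first level that DBZ plays has $m\lesssim M$ beams, each with gain of order $m$. The reward variances are at least $1$, while the gaps and any nontrivial tolerance are $O(m\rho)$. Whatever the pruning vector, the window required by \cite[Lemma 8]{dbz} at this level is then
\[
\eta_{\rm DBZ}\gtrsim\Big(\frac1\rho+\frac1{m\rho^2}\Big)\log\frac{\eta_{\rm DBZ}}\delta\gtrsim T_0\log\frac{1+T_0}\delta .
\]
For fixed $\epsilon$, the coefficient of $\log(1/\delta)$ in \eqref{eq:upper} is of order $T_0/M$ instead.

By the alignment probability computed in \cite{dbz}, the ME leaves a beam of width $1/m$ within this window with probability of order $\min\{1,m\sigma\eta_{\rm DBZ}^{3/2}\}$. The condition of \cite[Lemma 3]{dbz} requires this to be $O(\delta)$. For $S\asymp1$ we have $\eta_{\rm DBZ}\gtrsim M^2/m$, which forces $\sigma\lesssim\delta M^{-5/2}$. Table~\ref{tab:cmp} summarizes the comparison.

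\begin{table}[h]
\centering
\caption{Orders of the guarantees for $S\asymp1$ and fixed $\epsilon$.}\label{tab:cmp}
\begin{tabular}{lll}
\hline
&\textbf{Measurements}&\textbf{Motion threshold}\\
\hline\hline
DBZ \cite{dbz}, at best&$M\log(M/\delta)$&$\delta M^{-5/2}$\\
KBZ&$M+\log(1/\delta)+\sigma^2M^4$&$M^{-1}\log^{-2}(M/\delta)$\\
Limit for any policy&$M+\log(1/\delta)+\sigma^2M^4/\log^{12}M$&$M^{-1}\log^{-2}(1/\delta)$\\
\hline
\end{tabular}
\end{table}

This compares guarantees and says nothing about simulated performance. The assumptions of \cite{dbz} are placed directly on the mean rewards, and may hold for some channels with strong multipath that Assumption~\ref{asp} excludes.

\section{Conclusion}
We characterized the sample complexity of beam alignment under white noise acceleration up to logarithmic factors, at every SNR. The cost splits into a search term, a confidence term and a motion term, and KBZ attains all three by zooming on position and velocity together. For small error probabilities, we also found the tolerable acceleration up to a constant. It remains open whether the logarithmic factors separating \eqref{eq:upper} from \eqref{eq:lower} can be removed, and how the result changes with several paths of comparable strength.

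\appendices
\section{Full Proofs}
In both proofs, we condition on the internal randomness of the policy and so take it to be deterministic. Let $Z_n=(x(n)\bmod1,v(n))$ be the Markov state. From \eqref{eq:dwna},
\begin{equation}\label{eq:xsum}
x(t)=x(0)+\sum_{i=0}^{t-1}\big(t-i-\tfrac12\big)u(i).
\end{equation}
For each $n$, the direction $x(n)\bmod1$ is uniform and independent of the accelerations.

A Gaussian with standard deviation $s$, wrapped onto $\T$, has density at most $1+1/(\sqrt{2\pi}s)$. For $1\le n<t$, the increment $x(t)-x(n)$ has variance at least $\sigma^2n(t-n)^2$. The density of $(x(n),x(t))$ on $\T^2$ is therefore at most $\beta_{n,t}\eqdef1+1/(\sigma\sqrt n\,(t-n))$. Since $W-1\le1/(\sigma\sqrt T)$,
\begin{equation}\label{eq:beta}
\sum_{t\le T:\ n<t<n+W}\beta_{n,t}\le\frac{2+\log T}{\sigma\sqrt n}.
\end{equation}
We also use the following fact. For $k\ge2$, any $k$ consecutive terms $\xi_i$ of an arithmetic progression with difference $\mu$ satisfy
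\begin{equation}\label{eq:ap}
\sum_i\xi_i^2\ge\mu^2(k^3-k)/12\ge\mu^2k^3/16 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:high}}
We show that the policy cannot distinguish the ME from one that is redrawn uniformly at every step. The Fourier expansion of a wrapped Gaussian plays the same role here as in lattice smoothing \cite{micciancio}. Write $\theta=p^2TW$ and $\lambda=\log(2TW)$, so that $\theta\lambda^2\le c$.

\emph{Step 1: the comparison law.} We replace the measurement at time $\tau+1$ by the indicator of $\A$, and make all later observations constant. Given the earlier observations, observation $t$ then has some law $K_t(\cdot|x(t))$. Under $\Q$, let it instead have the law $\bar K_t=\int K_t(\cdot|x)\,dx$. Under $\Q$, the indicator is observed by time $T$ and equals one with probability at most $2/M$. It suffices to show that the two laws of the first $T$ observations are within $1/4$ in $L^1$.

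Let $R_t(x)$ be the density $dK_t(\cdot|x)/d\bar K_t$, evaluated at observation $t$, and let $\phi_t=R_t-1$. Then
\begin{equation}\label{eq:R}
\int_\T\phi_t=0,\qquad\E_\Q[R_t(x)\mid\text{earlier observations}]=1,\qquad\E_\Q[\|\phi_t\|_1\mid\text{earlier observations}]\le p .
\end{equation}
To see the last bound, note that its left side is $\int\|K_t(\cdot|x)-\bar K_t\|_1dx\le2\int\|K_t(\cdot|x)-K\|_1dx$ for any law $K$. For a power measurement, take $K=P_0$. By \eqref{eq:ell}, $\|P_s-P_0\|_1\le2s$, so the bound is $4\rho$. For the indicator, take $K$ to be the point mass at zero, which gives $8/M$.

The likelihood ratio between the two laws is $\E_x\prod_{t\le T}R_t(x(t))$, where $\E_x$ averages over the trajectory with the observations held fixed. Call a set of times \emph{sparse} if its gaps are all at least $W$, and write $\phi_A=\prod_{t\in A}\phi_t(x(t))$. We expand the product and group the sets that are not sparse by their first short gap:
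\begin{equation}\label{eq:expand}
\prod_{t\le T}R_t-1=\sum_{A\ne\emptyset\text{ sparse}}\phi_A+\sum_{(A,n,t)}\phi_A\,\phi_n\,\phi_t\prod_{t<i\le T}R_i .
\end{equation}
In the second sum, $A\subset[1,n)$, the set $A\cup\{n\}$ is sparse, $n<t<n+W$ and $t\le T$.

\emph{Step 2: reduction to sums over paths.} Let $A=\{t_1<\dots<t_j\}$. By \eqref{eq:xsum}, the Fourier coefficient of the law of $(x(t))_{t\in A}$ at $\mathbf m\in\Z^j$ vanishes unless $\sum_lm_l=0$. In that case it equals
\[
\Phi(\xi)\eqdef\exp\Big(-2\pi^2\sigma^2\sum_i\xi(i+\tfrac12)^2\Big),\qquad\xi(s)=\sum_lm_l(t_l-s)_+,\quad0\le s\le t_j,
\]
where the sum runs over the half-integers in the domain of $\xi$. The quadratic form is positive definite in $\mathbf m$, so the Fourier series converges absolutely. By \eqref{eq:R}, only vectors with all $m_l\ne0$ contribute to $\E_x\phi_A$, and $\E_\Q\prod_{t\in A}\|\phi_t\|_1\le p^{|A|}$. The first sum in \eqref{eq:expand} thus contributes at most
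\[
\Sigma_1\eqdef\sum_{A,\mathbf m}p^{|A|}\Phi(\xi)
\]
to the $L^1$ distance, where $\mathbf m$ has nonzero entries that sum to zero.

For the second sum, we condition on $Z_n$. Now let $\xi(s)=\sum_lm_l[(t_l-s)_+-(n-s)]$ on $[0,n]$, with no constraint on $\sum_lm_l$. Conditioning on $v(n)=\sum_{i<n}u(i)$ projects out the constant sequence. The conditional Fourier coefficient at $\mathbf m$ therefore has modulus
\[
\max_{h\in\mathbb R}\Phi(\xi+h)=\sigma\sqrt{2\pi n}\int_{\mathbb R}\Phi(\xi+h)\,dh .
\]
Let $\Psi(A,n)$ be the sum of these moduli over $\mathbf m$ with nonzero entries, so that $\Psi(\emptyset,n)=1$. Then $|\E_x[\phi_A\mid Z_n]|\le\Psi(A,n)\prod_{i\in A}\|\phi_i\|_1$.

We apply the Markov property at time $n$ and take absolute values. The nonnegative factors $R_i$, $i>t$, then integrate to one under $\Q$. This gives
\[
\E_\Q\Big|\E_x\Big[\phi_A\phi_n\phi_t\prod_{i>t}R_i\Big]\Big|\le p^{|A|+2}\,\Psi(A,n)\,\beta_{n,t}.
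\]
By \eqref{eq:beta}, the second sum in \eqref{eq:expand} contributes at most $Cp\lambda\Sigma_2$, where
\[
\Sigma_2\eqdef\sum_{A,n,\mathbf m}p^{|A|+1}\int_{\mathbb R}\Phi(\xi+h)\,dh .
\]

In both $\Sigma_1$ and $\Sigma_2$, the path $\xi$ is continuous and piecewise linear with integer slopes, and it determines the summation indices. Each piece carries one factor $p$. The first piece is flat, and all other pieces have length at least $W$. Adjacent slopes differ, so two flat pieces are never adjacent. In $\Sigma_1$, the last piece is sloped and ends at height zero.

\emph{Step 3: weights of the pieces.} Summed over its length, a flat piece at height $h$ has weight at most
\[
b(h)\eqdef p\sum_{k=1}^Te^{-\sigma^2kh^2}\le p\min\Big\{T,\frac1{\sigma^2h^2}\Big\}\le\frac{2pT}{1+h^2/W^2},
\]
where we used $\sigma^2TW^2\ge1$. On any coset of $\Z$, the sum of $b$ is at most $C\theta/p$.

By \eqref{eq:ap}, a sloped piece with rise $\Delta\in\Z\setminus\{0\}$ has total weight at most
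\[
a(\Delta)\eqdef p\sum_{k\ge W,\ k\mid\Delta}e^{-\sigma^2k\Delta^2}\le p\,\mathsf d(\Delta)\,e^{-\Delta^2/(TW)}.
\]
Here $\mathsf d$ counts positive divisors, and we set $a(0)=\mathsf d(0)=0$. Summing first over the slope,
\[
\|a\|_1=p\sum_{k\ge W}\sum_{\mu\ne0}e^{-\sigma^2k^3\mu^2}\le\sum_{k\ge W}\frac{p\sqrt\pi}{\sigma k^{3/2}}\le\frac{Cp}{\sigma\sqrt W}\le C\sqrt\theta\le\frac12 .
\]
We use the classical estimate $\sum_{1\le k\le X}\mathsf d(k)^2\le CX\log^3(2X)$ for $X\ge1$ \cite{ramanujan}. By dyadic summation, it implies
\begin{equation}\label{eq:divisor}
\sum_{\Delta\in\Z}\frac{\mathsf d(\Delta)^2}{1+\Delta^2/X^2}\le CX\log^3(2X).
\end{equation}
Taking $X=\sqrt{TW}$ gives $\|a\|_2^2\le Cp\sqrt\theta\,\lambda^3$.

A run of consecutive sloped pieces with total rise $\Delta$ has weight at most $\tilde a(\Delta)$, where $\tilde a=\sum_{i\ge1}a^{*i}$ is a sum of convolution powers. We have $\|\tilde a\|_1\le1$ and $\tilde a\le a+2\|a\|_2^2$. Using \eqref{eq:divisor} with $X=W$,
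\begin{equation}\label{eq:atilde}
\theta T\sum_\Delta\frac{\tilde a(\Delta)^2}{1+\Delta^2/W^2}\le C\gamma^2,\qquad\gamma^2\eqdef\theta^2\lambda^3+\theta^3\lambda^6 .
\end{equation}

\emph{Step 4: summation.} For $h_0\in[0,1)$, let $G_{h_0}$ be the operator on $\ell^2(h_0+\Z)$ with kernel $\sqrt{b(h)}\,\tilde a(h'-h)\sqrt{b(h')}$. One of $|h|$ and $|h+\Delta|$ is at least $|\Delta|/2$, so
\[
\sum_hb(h)b(h+\Delta)\le\frac{C\theta T}{1+\Delta^2/W^2}.
\]
By \eqref{eq:atilde}, the Hilbert--Schmidt norm of $G_{h_0}$ is at most $C\gamma$, which is at most $1/2$ for small $c$.

Every path alternates between single flat pieces and runs of sloped pieces. Summing over the heights of the flat pieces gives
\begin{align*}
\Sigma_1&\le\sum_{i\ge0}\big\langle\sqrt b,\,G_0^i(\tilde a\sqrt b)\big\rangle\le2\|\sqrt b\|_2\,\|\tilde a\sqrt b\|_2\le C\gamma,\\
\Sigma_2&\le(1+\|\tilde a\|_1)\int_0^1\sum_{i\ge0}\big\langle\sqrt b,\,G_{h_0}^i\sqrt b\big\rangle\,dh_0\le C\theta/p .
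\end{align*}
The $L^1$ distance is thus at most $C(\gamma+\theta\lambda)$. This is at most $1/4$ when $\theta\lambda^2\le c$ and $c$ is small.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:low}}
We bound the moments of a truncated likelihood ratio, a standard device in detection theory \cite{ingster}. Here the truncation silences the ME once it has been illuminated too strongly within a window. Norms $\|\cdot\|_r$ are taken under $\P_0$, and $r'=r/(r-1)$. After stopping, the policy continues with an arbitrary beam.

\emph{Step 1: truncation.} Let $s_n$ be the signal power at time $n$, which is a function of $x(n)$ and the earlier measurements. Set $s_n=0$ for $n\le0$, and define
\[
\nu=\min\Big\{t:\sum_{t-W<n\le t}s_n^2>\frac1r\Big\},\qquad\tilde s_n=s_n\mathbf 1\{n<\nu\},\qquad\Lambda_t=\prod_{n=1}^t\ell_{\tilde s_n}(y(n)).
\]
For a fixed trajectory, $\tilde s_n$ is predictable and $\Lambda_t$ is a $\P_0$-martingale. On $\{\nu\ge t\}$, the variable $\Lambda_{t-1}$ is the true likelihood ratio of the first $t-1$ measurements given the trajectory. Over any $W$ consecutive steps, $\sum\tilde s_n^2\le1/r$.

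For $s\le S\le1/(2r)$, \eqref{eq:ell} gives
\begin{equation}\label{eq:mom}
\E_0\ell_s^r\le\frac{e^{-rs}}{1-rs}\le e^{r^2s^2},\qquad|\ell_s(y)-1|\le s\,\psi(y),
\end{equation}
where $\psi(y)=(1+y)e^{Sy}$ satisfies $\|\psi\|_r\le Cr$.

\emph{Step 2: the posterior stays flat.} Let $\mathcal F_n$ be generated by all the measurements and by $Z_n,Z_{n+1},\dots$. We claim that
\begin{equation}\label{eq:claim}
q_{n,t}\eqdef\E_0[\Lambda_{t-1}\mid\mathcal F_n]\quad\text{satisfies}\quad\|q_{n,t}\|_r\le2e^2\qquad(1\le n\le t\le T,\ t<n+W).
\end{equation}
The proof is by induction on $n$. Let $j_0=(n-W-1)_+$ and $Y_j=\E_0[\Lambda_j\mid\mathcal F_n]$ for $j\le j_0$. This is a martingale with $Y_0=1$, for the filtration generated by $y(1),\dots,y(j)$ and $Z_n,Z_{n+1},\dots$.

Fix $1\le j\le j_0$ and let $k=n-j>W$. By \eqref{eq:xsum} and \eqref{eq:ap}, the variance of $x(n)-x(j)$ given $v(n)$ is at least $\sigma^2k^3/16$. Under $\P_0$, the density of $x(j)$ given $\mathcal F_n$ is therefore at most $\beta_k\eqdef1+2/(\sigma k^{3/2})$. By \eqref{eq:beam},
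\[
\E_0[s_j^{r'}\mid\mathcal F_n]^{1/r'}\le S^{1/r}(\rho\beta_k)^{1/r'}\le M^{1/r}\rho\beta_k\le2\rho\beta_k .
\]
Since $\mathcal F_n\subset\mathcal F_j$, the bound \eqref{eq:mom} and H\"older's inequality give
\[
|Y_j-Y_{j-1}|\le\psi(y(j))\,\E_0[q_{j,j}s_j\mid\mathcal F_n]\le2\rho\beta_k\,\psi(y(j))\,\E_0[q_{j,j}^r\mid\mathcal F_n]^{1/r}.
\]
The last factor is independent of $y(j)$. By the induction hypothesis, $\|Y_j-Y_{j-1}\|_r\le Cr\rho\beta_k$. Also, $\sum_{W<k\le T}\beta_k^2\le2T+4/(\sigma W)^2\le6T$.

Burkholder's inequality \cite{burkholder}, followed by Minkowski's, states that martingale differences $\Delta_j$ satisfy $\|\sum\Delta_j\|_r\le(r-1)(\sum\|\Delta_j\|_r^2)^{1/2}$ for $r\ge2$. Hence
\[
\|Y_{j_0}\|_r\le1+Cr^2\rho\sqrt T\le2 .
\]
It remains to include the recent factors $\Gamma=\Lambda_{t-1}/\Lambda_{j_0}$, of which there are at most $2W$. For a fixed trajectory, $\prod_i\ell_{\tilde s_i}^r\exp(-r^2\tilde s_i^2)$ is a supermartingale by \eqref{eq:mom}. So the expectation of $\Gamma^r$, given the trajectory and the first $j_0$ measurements, is at most $e^{2r}$. H\"older's inequality gives $q_{n,t}^r\le Y_{j_0}^{r-1}\E_0[\Lambda_{j_0}\Gamma^r\mid\mathcal F_n]$, and therefore
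\[
\E_0q_{n,t}^r\le e^{2r}\,\E_0[Y_{j_0}^{r-1}\Lambda_{j_0}]=e^{2r}\,\E_0Y_{j_0}^r\le(2e^2)^r .
\]
This proves \eqref{eq:claim}.

\emph{Step 3: truncation is rare.} Suppose $\nu\le T$, and let $E>1/r$ be the sum of $s_n^2$ over the window ending at $\nu$. Within that window,
\[
\sum_{n<t}s_n^2s_t^2\ge\tfrac12E(E-S^2)\ge\frac1{4r^2}.
\]
In the following sums, $1\le n<t\le T$ and $t<n+W$. Markov's inequality and a change of measure give
\[
\P(\nu\le T)\le4r^2\sum_{n,t}\E\big[s_n^2s_t^2\mathbf 1\{\nu\ge t\}\big]\le4r^2\sum_{n,t}\E_0\big[q_{n,t}s_n^2s_t^2\big].
\]
Under $\P_0$, the beams are independent of the trajectory. By \eqref{eq:beam}, $\E_0[s_n^2s_t^2]\le\beta_{n,t}(S\rho)^2$, while $s_n^2s_t^2\le M^2(S\rho)^2$. Thus $\|s_n^2s_t^2\|_{r'}\le M^{2/r}\beta_{n,t}(S\rho)^2$. Using \eqref{eq:claim}, \eqref{eq:beta} and $S\rho\le2/T_0$, we obtain
\[
\P(\nu\le T)\le\frac{Cr^3\sqrt T}{\sigma T_0^2}\le\frac14 .
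\]

\emph{Step 4: alignment is rare without truncation.} The event $\{\tau=t-1\}\cap\A$ is determined by $x(t)$ and the first $t-1$ measurements. By a change of measure, H\"older's inequality and \eqref{eq:claim},
\[
\P(\tau<T,\A,\nu>T)\le\E_0\Big[\max_{t\le T}q_{t,t}\,\mathbf 1\{\tau<T,\A\}\Big]\le2e^2\,T^{1/r}\Big(\frac2M\Big)^{1/r'}\le\frac CM\le\frac14
\]
for $M\ge M_0$. Adding the bounds of Steps 3 and 4 completes the proof.\hfill$\blacksquare$

\end{document}
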